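# Topology Switching by Relabelling: Attack Detection & Laplacian Multiplicities

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks whether a second-order multi-agent system can be protected against zero-dynamics attack (ZDA) by switching only among relabelled copies of one connected weighted graph. The attacker may act on any agents, but it keeps its signal across switches. Let $n$ be the number of agents and $\mu$ the largest multiplicity of a nonzero Laplacian eigenvalue. We prove that, with $s\ge2$ copies, the least number of monitored agents that excludes every ZDA is $\max\{1,\,n-s(n-1-\mu)\}$, provided that $n$ is odd, or $s\ge3$, or the graph has no twin vertices. In these cases no cospectral topologies do better. In the remaining case at most one more monitored agent is needed, and an infinite family of graphs does need it. We also show that, whenever one monitored agent makes the Luenberger observer stable on the given graph, a single relabelling lets the same agent detect every such attack. This relabelling is computable in polynomial time and consists of $\lfloor n/2\rfloor$ swaps, which is the minimum.

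**Index Terms**—Multi-agent system, topology switching, zero-dynamics attack, Laplacian spectrum, permutation matrix, twin vertices.

## I. Introduction

A zero-dynamics attack drives a system along a trajectory that its sensors cannot see [1]. Teixeira et al. [2] showed that changing the system can reveal it. Mao, Akyol and Zhang [3], [4] make the change by switching the communication topology of a second-order multi-agent system. Later work treats attackers that pause or tamper with links [5], and switches triggered by local observers [6].

The design in [4] places two kinds of demands on the topologies. The first kind is spectral: the nonzero Laplacian eigenvalues must have rational square-root ratios, one topology must have distinct eigenvalues, and the dwell times are computed from the spectra. The second kind asks the topologies to differ enough to expose the attack.

There is a simple way to keep all the spectral demands once one suitable graph is known: let the agents exchange their places in it. The spectrum, the link weights and the number of links then stay the same. This raises a question that, to our knowledge, has not been asked: *can relabelling alone detect ZDA, and with how many monitored agents?*

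The criterion in [4, Theorem 1] does not answer it. That criterion requires a monitored agent in each component of the graph of changed links. It is necessary but not sufficient, since a difference of Laplacians has weights of both signs. For example, moving the centre of a star gives a connected difference graph, yet $n-2$ agents must be monitored (Table I). The relevant quantity is the rank of $L-P^\top LP$, where $L$ is the Laplacian and $P$ is a permutation matrix.

The closest results on this rank allow a continuous group or take averages. Li, Poon and Sze [7] determine the largest rank of a sum of matrices from two unitary orbits. Marcus, Spielman and Srivastava [8, Theorem 4.2] prove that the mean of such a determinant over permutations equals its mean over the orthogonal group. This offers another route to a nonsingular difference when $n$ is odd. When $n$ is even the mean is zero, because inverting $P$ changes the sign of the determinant, and we shall see that permutations can then fall short of the orthogonal group. Discernibility of a topology change [9] requires only that the two Laplacians share no nontrivial eigenpair, which is weaker than what is needed here.

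The contributions are as follows.

- We determine the largest rank of $LP-PL$ over permutation matrices when $n$ is odd or the graph has no twins (Theorem 1).
- We give a necessary and sufficient condition for $s$ relabelled copies to exclude ZDA with a prescribed set of monitored agents (Theorem 2). It covers every case except one: $n$ is even, the graph has twins, $s=2$, and there is a single monitored agent, which may itself misbehave.
- We show that the condition can fail to be sufficient in that case, and we decide the case when half of the agents are mutual twins (Proposition 1).
- If one monitored agent makes the observer of [4] stable on the given graph, we construct a relabelling with the fewest swaps that lets this agent detect ZDA, with or without twins (Theorem 3).

Sections II and III give the model and the problem. Section IV studies detectability, Section V gives the algorithm, Section VI presents examples, and Section VII concludes.

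**Table I. Least number of monitored agents (unit weights, any agent may misbehave)**

| Graph | $\mu$ | Two copies | Three copies |
|---|---|---|---|
| Path, $n\ge3$ | $1$ | $1$ | $1$ |
| Cycle, $n\ge5$ | $2$ | $1$ | $1$ |
| Petersen graph | $5$ | $2$ | $1$ |
| Star, $n\ge4$ | $n-2$ | $n-2$ | $n-3$ |
| $K_{2b,b,b}$, $b\ge2$ | $2b-1$ | $2$ (twin exception) | $1$ |

## II. Preliminaries

### A. Notation

Throughout, $G$ is a connected undirected graph on $\mathbb V=\{1,\dots,n\}$, $n\ge3$, with weights $a_{ij}\ge0$ and Laplacian $L$. We write $u_{ij}=e_i-e_j$ and
$$\mathcal Z=\{x\in\mathbb R^n:\mathbf 1^\top x=0\}.$$
The eigenspace of $L$ for $\lambda>0$ is $\mathcal E_\lambda\subseteq\mathcal Z$, and
$$\mu=\max_{\lambda>0}\dim\mathcal E_\lambda,\qquad \delta=n-1-\mu .$$
Distinct agents $i,j$ are *twins* if $a_{il}=a_{jl}$ for all $l\ne i,j$. Equivalently, $u_{ij}$ is an eigenvector of $L$.

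For $a,b\in\mathbb R^2$, put $[a,b]=a_1b_2-a_2b_1$. For $z\in\mathcal Z$, put
$$\zeta_i(z)=\big(z_i,(Lz)_i\big)\in\mathbb R^2 .$$

### B. Attack Model

As in [4], the deviation $x$ of the attacked positions from the attack-free positions obeys
$$\ddot x(t)=-L_{\sigma(t)}x(t)+g(t),\qquad y(t)=x_{\mathbb M}(t).$$
Here $\sigma(t)\in\{1,\dots,s\}$ is the switching signal, $g(t)$ is the attack, and $\mathbb M\ne\emptyset$ is the set of monitored agents. A subset $\mathbb H\subseteq\mathbb M$ is known to be honest, and any other agent may misbehave. The setting of [4] is $\mathbb H=\emptyset$.

**Definition 1.** A *ZDA* for $\{L_1,\dots,L_s\}$ consists of $\eta\in\mathbb R$ and nonzero $\xi,\bar g\in\mathbb R^n$ such that
$$(L_r+\eta^2I)\xi=\bar g\ \text{ for all } r,\qquad \xi_{\mathbb M}=0,\qquad \bar g_{\mathbb H}=0 .$$
The topology set is *ZDA-free* if no ZDA exists.

From a starting time $t_a$, the signal $\bar g e^{\eta(t-t_a)}$ sustains the trajectory $\xi e^{\eta(t-t_a)}$ with $y\equiv0$, however the topology switches. Being ZDA-free is the notion of detectability in [4, Section IV]. Define
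$$\mathcal N=\{x\in\mathcal Z: x\text{ is constant on }\mathbb M,\ (L_1x)_{\mathbb H}=0\}.$$

**Lemma 1.** The topology set is ZDA-free if and only if no nonzero $x\in\mathcal N$ satisfies $L_1x=\dots=L_sx$.

*Proof:* Given a ZDA, subtracting the mean from $\xi$ gives such an $x$. Conversely, subtract from $x$ its common value on $\mathbb M$ to obtain $\xi$, and take $\eta=1$ and $\bar g=(L_1+I)\xi\neq0$. ∎

Allowing complex $\eta,\xi,\bar g$ does not change Lemma 1, as one sees by taking real and imaginary parts.

## III. Problem Formulation

For a permutation $\pi$ of $\mathbb V$, let $(Px)_i=x_{\pi(i)}$. The *relabelling* $L^\pi=P^\top LP$ is the Laplacian obtained by moving each link $\{i,j\}$ to $\{\pi(i),\pi(j)\}$. We write
$$\mathcal K_\pi=\mathcal Z\cap\ker(L-L^\pi),$$
so that $\operatorname{rank}(LP-PL)=n-1-\dim\mathcal K_\pi$. A *swap* is a transposition.

**Assumption 1.** The attacker knows all the topologies and chooses its agents and its starting time freely. It does not change its signal at a switch.

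**Assumption 2.** The defender uses $L_1=L$ and may choose any relabellings $L_r=L^{\pi_r}$, $r=2,\dots,s$.

The problem is to decide whether these permutations can be chosen so that the topology set is ZDA-free.

## IV. Detectability Under Relabelling

### A. Permutations and Partitions

The first lemma also follows from the known irreducibility of the exterior powers of $\mathcal Z$ under permutations [10, Section 3.2]. We give a constructive proof.

**Lemma 2.** For subspaces $\mathcal W,\mathcal W'\subseteq\mathcal Z$, some permutation matrix $P$ satisfies
$$\dim(\mathcal W\cap P^\top\mathcal W')=\max\{0,\ \dim\mathcal W+\dim\mathcal W'-(n-1)\}.$$

*Proof:* Suppose that $\mathcal W\cap\mathcal W'$ has larger dimension. Then there are a nonzero $x\in\mathcal W\cap\mathcal W'$ and a nonzero $w\in\mathcal Z$ orthogonal to $\mathcal W+\mathcal W'$. Neither vector is constant, so some pair $i,j$ has both $x_i\ne x_j$ and $w_i\ne w_j$.

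The swap of $i$ and $j$ maps $f$ to $f-(u_{ij}^\top f)u_{ij}$. If it maps $f\in\mathcal W'$ into $\mathcal W$, pairing with $w$ gives $u_{ij}^\top f=0$. The new intersection therefore lies in the old one and omits $x$. Repeat until the stated dimension is reached. ∎

To a partition of $\mathbb V$ into blocks we associate
$$\mathcal Y=\{z: z\text{ sums to zero on every block}\},\qquad \mathcal U=\{z\in\mathcal Y:Lz\in\mathcal Y\}.$$
Then
$$\dim(\mathcal Y+L\mathcal Y)=2\dim\mathcal Y-\dim\mathcal U. \tag{1}$$
A permutation whose cycles are the blocks is a product of $\dim\mathcal Y$ swaps.

**Lemma 3.**

i) If $\mathcal U=0$, every $\pi$ whose cycles are the blocks has $\mathcal K_\pi=\mathcal Z\cap(\mathcal Y+L\mathcal Y)^\perp$.

ii) Suppose that there are $n/2$ blocks, that $\mathcal U$ is spanned by $z\neq0$, and that two of the vectors $\zeta_i(z)$ in one block are independent. Then some $\pi$ whose cycles are the blocks has $\mathcal K_\pi=0$.

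*Proof:* A vector $x\in\mathcal Z$ lies in $\mathcal K_\pi$ exactly when $LPx=PLx$. In that case $z'=(P-I)x$ satisfies $Lz'=(P-I)Lx$, so $z'\in\mathcal U$. If $z'=0$, then $x$ and $Lx$ are constant on blocks, that is, $x\perp\mathcal Y+L\mathcal Y$. Conversely, every such $x\in\mathcal Z$ lies in $\mathcal K_\pi$. This proves i).

In ii), (1) gives $\mathcal Y+L\mathcal Y=\mathcal Z$. A nonzero $x\in\mathcal K_\pi$ can therefore be scaled so that $z'=z$, and then $\zeta_{\pi(i)}(x)-\zeta_i(x)=\zeta_i(z)$. By the symmetry of $L$,
$$0=x^\top Lz-(Lx)^\top z=\sum_i[\zeta_i(x),\zeta_i(z)]=\alpha(\pi),$$
where
$$\alpha(\pi)=\sum_{\text{cycles }(i_1\dots i_l)}\ \sum_{a<b}[\zeta_{i_a}(z),\zeta_{i_b}(z)]. \tag{2}$$
This is twice the total signed area of the closed polygons with sides $\zeta_i(z)$.

Place two agents $i,j$ with independent vectors first in their cycle, in either order. The two values of $\alpha$ differ by $2[\zeta_i(z),\zeta_j(z)]\ne0$. For one of the two orders $\alpha(\pi)\neq0$, and hence $\mathcal K_\pi=0$. ∎

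The next proof encodes pairs of vectors by two-forms, following Lovász's treatment of matroid parity [11].

**Lemma 4.** Let $2\mu\le n-1$ and $\nu=\lfloor(n-1)/2\rfloor$.

i) If $n$ is odd, some product $\pi$ of $\nu$ swaps has $\mathcal K_\pi=0$.

ii) If $n$ is even and $\mathcal W$ is a proper subspace of $\mathcal Z$, some $\pi$ has $\dim\mathcal K_\pi=1$ and $\mathcal K_\pi\cap\mathcal W=0$.

*Proof:* Take an orthonormal eigenbasis of $\mathcal Z$. If $n$ is even, choose a nonzero $c\in\mathcal Z\cap\mathcal W^\perp$ and set aside a basis vector not orthogonal to $c$. List the other basis vectors as $v_1,\dots,v_{2\nu}$ in order of eigenvalue.

Since $\mu\le\nu$, the vectors $v_j$ and $v_{j+\nu}$ have different eigenvalues. For $f_j=v_j+v_{j+\nu}$, the form $f_j\wedge Lf_j$ is thus a nonzero multiple of $v_j\wedge v_{j+\nu}$. Hence
$$c\wedge(f_1\wedge Lf_1)\wedge\dots\wedge(f_\nu\wedge Lf_\nu)\ne0, \tag{3}$$
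where $c$ is omitted if $n$ is odd.

Every $f\in\mathcal Z$ satisfies $ff^\top=-\sum_{a<b}f_af_b\,u_{ab}u_{ab}^\top$, and consequently
$$f\wedge Lf=-\sum_{a<b}f_af_b\;u_{ab}\wedge Lu_{ab}.$$
So we can replace the vectors $f_j$, one at a time, by vectors $u_{ab}$ while keeping (3).

The chosen pairs form a forest. For the partition into its components, $\mathcal Y$ is the span of the chosen vectors. Then $\dim\mathcal Y=\nu$ and $\dim(\mathcal Y+L\mathcal Y)=2\nu$, so $\mathcal U=0$. Apply Lemma 3 i). For even $n$ we also have $c\notin\mathcal Y+L\mathcal Y$, so the line $\mathcal K_\pi$ is not orthogonal to $c$ and does not lie in $\mathcal W$. ∎

### B. Planar Systems

For even $n$, Lemma 4 leaves one dimension. Removing it requires a partition as in Lemma 3 ii), which we find by induction in a larger class of objects.

**Definition 2.** A *planar system* on a finite set $R$ of agents is a linear space $\mathcal C$ of families $\zeta=(\zeta_i)_{i\in R}$, $\zeta_i\in\mathbb R^2$, such that
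$$\sum_i\zeta_i=0,\qquad\sum_i[\zeta_i,\zeta_i']=0\qquad\text{for all }\zeta,\zeta'\in\mathcal C .$$

Fix a spanning vector $\tau$, called a *direction*, on each line through the origin of $\mathbb R^2$. For $v\in\mathbb R^R$ write $v\tau=(v_i\tau)_i$, and let
$$\mathcal F_\tau=\{v: v\tau\in\mathcal C\}.$$
By Definition 2, the spaces $\mathcal F_\tau$ are mutually orthogonal. Their dimensions therefore sum to at most $\dim\mathcal C$.

The main example is $\Gamma=\{\zeta(z):z\in\mathcal Z\}$. Its nonzero spaces $\mathcal F_\tau$ are the eigenspaces $\mathcal E_\lambda$.

An agent $i$ is *full* if the map $\zeta\mapsto\zeta_i$ is onto $\mathbb R^2$. Otherwise it is *thin*, and $\zeta_i=\ell_i(\zeta)\tau_i$ for a linear functional $\ell_i$ and a direction $\tau_i$.

A set $S$ is *removable* if it is one full agent, or two thin agents with different directions and independent functionals. In both cases, the condition $\sum_{i\in S}\zeta_i=0$ lowers the dimension by two and forces $\zeta_i=0$ on $S$. The members that satisfy it form a planar system on $R\setminus S$.

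**Lemma 5.** If $\dim\mathcal C\ge2$ and $\mathcal C\neq\mathcal F_\tau\tau$ for every $\tau$, then a removable set exists.

*Proof:* Assume that all agents are thin. Those with $\ell_i\ne0$ carry at least two directions. If their functionals were proportional whenever their directions differ, all the functionals would be proportional. This would give $\dim\mathcal C\le1$. ∎

**Lemma 6.** Let $\dim\mathcal C=2k+1$. Suppose that every $\mathcal F_\tau$ has dimension at most $k$ and contains no vector $u_{ij}$. Then $R$ has a partition into $k+1$ blocks that is *good*: the members of $\mathcal C$ with zero sum on every block form a line, and its generator has two independent vectors in one block.

*Proof:* See Appendix A. ∎

### C. Detectability Condition

**Theorem 1.** If $n$ is odd or $G$ has no twins, then
$$\max_P\ \operatorname{rank}(LP-PL)=\min\{n-1,\ 2\delta\},$$
where $P$ ranges over permutation matrices. When the value is $n-1$, it is attained by a product of $\lfloor n/2\rfloor$ swaps and by no shorter product.

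*Proof:* Let $\mathcal E=\mathcal E_\lambda$ have dimension $\mu$. Always $\mathcal E\cap P^\top\mathcal E\subseteq\mathcal K_\pi$, which gives the upper bound. Moreover,
$$\mathcal E+P^\top\mathcal E=\mathcal Z\ \Longrightarrow\ \mathcal K_\pi=\mathcal E\cap P^\top\mathcal E. \tag{4}$$
Indeed, for $x\in\mathcal K_\pi$ the vector $(L-\lambda I)x=(L^\pi-\lambda I)x$ lies in $\mathcal Z$ and is orthogonal to both eigenspaces.

If $2\mu>n-1$, Lemma 2 and (4) give rank $2\delta$. If $2\mu\le n-1$ and $n$ is odd, use Lemma 4 i). If $2\mu\le n-1$ and $n$ is even, then $\Gamma$ satisfies Lemma 6 with $k=n/2-1$, because $G$ has no twins. Lemma 3 ii) then gives a product of $n/2$ swaps with $\mathcal K_\pi=0$.

Finally, $L-L^\pi=(I-P^\top)L+P^\top L(I-P)$, so a product of $l$ swaps gives rank at most $2l$. ∎

**Theorem 2.** Let $s\ge2$ and $L_1=L$. If there are Laplacians $L_2,\dots,L_s$ cospectral with $L$ that make the topology set ZDA-free, then
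$$\dim(\mathcal E_\lambda\cap\mathcal N)\le(s-1)(n-1-\dim\mathcal E_\lambda)\quad\text{for all }\lambda>0. \tag{5}$$
Conversely, suppose that (5) holds and that at least one of the following is true:

- a) $n$ is odd;
- b) $G$ has no twins;
- c) $|\mathbb M|\ge2$ or $\mathbb H\ne\emptyset$;
- d) $s\ge3$.

Then there are relabellings $L_2,\dots,L_s$ of $L$ that make the topology set ZDA-free.

*Proof:* **(Necessary Condition)** The $\lambda$-eigenspace of each $L_r$ has codimension $n-1-\dim\mathcal E_\lambda$ in $\mathcal Z$. If (5) fails, some nonzero $x\in\mathcal N$ lies in all $s$ of these eigenspaces. Lemma 1 then gives a ZDA.

**(Sufficient Condition)** *Case One: $2\mu\le n-1$.* Under a) or b), Theorem 1 gives $\pi_2$ with $\mathcal K_{\pi_2}=0$. Now let $n$ be even. Under c), $\mathcal N$ is a proper subspace of $\mathcal Z$, and we apply Lemma 4 ii) with $\mathcal W=\mathcal N$. Under d), we apply it first with $\mathcal W=0$ to obtain $\pi_2$, and then with $\mathcal W=\mathcal K_{\pi_2}$ to obtain $\pi_3$. In each case Lemma 1 applies, whatever the remaining permutations are.

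*Case Two: $2\mu>n-1$.* Let $\mathcal E$ be the eigenspace of dimension $\mu>\delta$, and put $\mathcal N_1=\mathcal E\cap\mathcal N$. Choose a subspace $\mathcal W\subseteq\mathcal E$ of dimension $\delta$ that either contains $\mathcal N_1$ or is contained in it.

By Lemma 2 there is $P_2$ with $\mathcal W\oplus P_2^\top\mathcal E=\mathcal Z$. Then (4) applies, and $\mathcal N_2=\mathcal N_1\cap P_2^\top\mathcal E$ has dimension $\max\{0,\dim\mathcal N_1-\delta\}$. For $r\ge3$, use Lemma 2 to choose $P_r$ so that $\mathcal N_r=\mathcal N_{r-1}\cap P_r^\top\mathcal E$ has dimension $\max\{0,\dim\mathcal N_{r-1}-\delta\}$. By (5), $\mathcal N_s=0$.

If $x\in\mathcal N$ and $L_1x=\dots=L_sx$, then $x\in\mathcal E$ by (4). So $x$ is an eigenvector of every $L_r$ for the same eigenvalue, and $x\in\mathcal N_s=0$. ∎

**Corollary 1.** Let $s\ge2$ and $\mathbb H=\emptyset$, and let the defender choose $\mathbb M$. If $n$ is odd, or $s\ge3$, or $G$ has no twins, the least number of monitored agents for which $s$ relabelled copies can be ZDA-free is
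$$m^*=\max\{1,\ n-s\delta\}.$$
In the remaining case it is still $m^*$ if $m^*\ge2$, and it is one or two if $m^*=1$.

*Proof:* Let $\dim\mathcal E=\mu$ and $|\mathbb M|=m$. Then $\dim(\mathcal E\cap\mathcal N)\ge\mu+1-m$. For $m\le\mu+1$, equality holds if the coordinates in $\mathbb M$ are independent on $\mathcal E+\mathbb R\mathbf 1$. So (5) can be met for $\mathcal E$ exactly when $m\ge n-s\delta$. Every other eigenspace has dimension at most $(n-1)/2$ and satisfies (5) automatically. Apply Theorem 2, using c) when $m\ge2$. ∎

**Remark 1.** A good relabelling can be rare. For $K_{h,h+1}$ we have $\mu=h$, so Theorem 1 gives a permutation with $\mathcal K_\pi=0$. Such a permutation must map the larger part to a set that meets it in exactly one agent. A uniformly random permutation does so with probability $(h+1)/\binom{2h+1}{h}$.

### D. The Exception Caused by Twins

Conditions a)–d) cannot simply be dropped.

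**Proposition 1.** Let $n=2h$, and let $S$ be a set of $h$ mutual twins. Suppose that the common eigenvalue $\lambda$ of the vectors $u_{ij}$, $i,j\in S$, has multiplicity exactly $h-1$. Let $A^+$ be the pseudoinverse of $A=L-\lambda(I-\mathbf 1\mathbf 1^\top/n)$. Then $\mathcal K_\pi\ne0$ for every $\pi$ if and only if $A^+_{jj}$ is the same for all $j\notin S$.

*Proof:* See Appendix B. ∎

If the multiplicity of $\lambda$ is larger, then $2\mu>n-1$, and $\mathcal K_\pi\neq0$ for every $\pi$ by the upper bound in the proof of Theorem 1.

**Remark 2.** For $b\ge2$, the complete tripartite graph $K_{2b,b,b}$ has nonzero eigenvalues $2b,3b,4b$ with multiplicities $2b-1$, $2b-2$, $2$. Thus $m^*=1$ for $s=2$. However, the largest part consists of $n/2$ mutual twins, and the automorphisms are transitive on the other agents. By Proposition 1, two copies need two monitored agents.

## V. Relabelling Algorithm for One Monitored Agent

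### A. Luenberger Observer

Let $\mathbb M=\{1\}$. The observer of [4], with gains $\psi,\theta>0$, has the error matrix
$$\mathcal A(L)=\begin{bmatrix}0&I\\-L-\psi e_1e_1^\top&-\theta e_1e_1^\top\end{bmatrix}.$$

**Lemma 7.** The matrix $\mathcal A(L)$ is Hurwitz if and only if no eigenvector of $L$ vanishes at agent 1.

*Proof:* The eigenvalues of $\mathcal A(L)$ are the numbers $\beta$ for which some $v\ne0$ satisfies
$$\big(\beta^2I+L+(\psi+\beta\theta)e_1e_1^\top\big)v=0.$$
Solutions with $v_1=0$ correspond to eigenvectors of $L$ that vanish at agent 1, and they have $\operatorname{Re}\beta=0$. If $v_1\ne0$, multiplying by $v^*$ gives a quadratic equation in $\beta$ with positive coefficients, so $\operatorname{Re}\beta<0$. ∎

This is the usual observability test. It is stronger than the condition of distinct eigenvalues in [4, Theorem 2], as a three-agent path monitored at its centre shows.

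### B. Construction of the Second Topology

**Algorithm 1: Relabelling for detection**

*Input:* a Laplacian $L$ with $\mathcal A(L)$ Hurwitz.

1. Make $\{1\}$ a block, and set $\mathcal C=\{\zeta\in\Gamma:\zeta_1=0\}$.
2. While $\dim\mathcal C\ge2$, find a removable set $S$ of unassigned agents, make it a block, and restrict $\mathcal C$ to the members that vanish on $S$.
3. Make the unassigned agents the last block.
4. Return a permutation $\pi$ whose cycles are the blocks. If $\dim\mathcal C=1$, order the last block so that the area (2) of a generator is nonzero.

**Theorem 3.** Suppose that $\mathcal A(L)$ is Hurwitz. Then Algorithm 1 uses polynomially many arithmetic operations and returns a permutation $\pi$ that fixes agent 1 and has the following properties.

i) The set $\{L,L^\pi\}$ is ZDA-free for $\mathbb M=\{1\}$ and $\mathbb H=\emptyset$. The permutation is a product of $\lfloor n/2\rfloor$ swaps, and no shorter product has this property.

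ii) The matrix $\mathcal A(L^\pi)$ is similar to $\mathcal A(L)$, and both are Hurwitz for all positive gains.

iii) If a ZDA for one of the two topologies is running when the system switches to the other, then $y$ is not identically zero on any interval that starts at the switch.

*Proof of i):* By Lemma 7 the eigenvalues of $L$ are simple. Two eigenvectors in $\mathcal Z$ give independent values of $\zeta_1$, so agent 1 is full. After Step 1 every $\mathcal F_\tau$ is zero, and Lemma 5 supplies each set in Step 2. Finding it takes rank tests on single agents and pairs.

Steps 1 and 2 create $\lfloor(n-1)/2\rfloor$ blocks of size at most two. So the last block is nonempty and $\dim\mathcal Y=\lfloor n/2\rfloor$. The final space $\mathcal C$ is $\{\zeta(z):z\in\mathcal U\}$.

For odd $n$ this space is zero, and (1) with Lemma 3 i) gives $\mathcal K_\pi=0$. For even $n$ it is a line. Its generator is supported on the last block and is not of the form $v\tau$, so Lemma 3 ii) applies. Lemma 1 and the rank bound at the end of the proof of Theorem 1 complete the argument.

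*Proof of ii):* Since $Pe_1=e_1$, the matrix $\operatorname{diag}(P,P)$ gives the similarity. The condition in Lemma 7 does not involve the gains.

*Proof of iii):* Let the switch from $L'$ to $L''$ occur at time $t_1$, and put $f=(L'-L'')\xi$. Then $f\ne0$, because $\xi$ is not constant and $\mathcal K_\pi=0$. After the switch, $\varepsilon=x-\xi e^{\eta(t-t_a)}$ satisfies
$$\ddot\varepsilon=-L''\varepsilon+fe^{\eta(t-t_a)},\qquad\varepsilon(t_1)=\dot\varepsilon(t_1)=0 .$$
Hence $\omega=\dot\varepsilon-\eta\varepsilon$ solves $\ddot\omega=-L''\omega$, with $\omega(t_1)=0$ and $\dot\omega(t_1)$ a nonzero multiple of $f$.

If $y$ vanished on an interval starting at $t_1$, so would $\omega_1$. Differentiation would give $e_1^\top(L'')^jf=0$ for all $j\ge0$. Since no eigenvector of $L''$ vanishes at agent 1, this forces $f=0$, a contradiction. ∎

**Remark 3.** Part ii) implies that the attack-free switched observer converges when the dwell times are long enough. We make no claim about short dwell times or about consensus, and we use no stability result from [3] or [4].

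## VI. Examples

### A. Undetectable Attack

Take the unit-weight path $1-2-3-4$ with $\mathbb M=\{1\}$. Swapping agents 2 and 3 gives the path $1-3-2-4$. The changed links form a connected four-cycle. Nevertheless, both Laplacians map $\xi=(0,1,1,0)^\top$ to $(-1,1,1,-1)^\top$, so a ZDA exists for every $\eta$.

### B. Detectable Attack

On the same path, Step 1 of Algorithm 1 leaves the line generated by $z=(0,0,1,-1)^\top$. Its vectors are
$$\zeta_2=(0,-1),\qquad\zeta_3=(1,3),\qquad\zeta_4=(-1,-2).$$
The cycle $\pi=(2\,3\,4)$ has $\alpha(\pi)=1$ and gives the path $1-3-4-2$. As a check, rows 1, 3 and 4 of $(L-L^\pi)x=0$ read $x_3=x_2$, $x_1=x_2$ and $x_4=x_2$. Thus $\mathcal K_\pi=0$.

### C. Cospectral Graphs With Different Answers

Take four agents with $a_{12}=7$, $a_{34}=17$ and all other weights equal to one. The spectrum $\{0,4,16,36\}$ satisfies both spectral conditions of [4]. By Proposition 1 with $S=\{1,2\}$, every relabelling has $\mathcal K_\pi\ne0$.

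A small generic rotation of $\mathcal Z$ keeps the spectrum and the positivity of the weights, and it destroys the twins. By Theorem 1, the rotated graph has a relabelling with $\mathcal K_\pi=0$. So the exception is not determined by the spectrum.

## VII. Conclusion

Against attacks that keep their signal across switches, relabelling one graph is as effective as any cospectral redesign, under any one of the conditions a)–d) of Theorem 2. The number of monitored agents then depends on the graph only through its order and its largest Laplacian multiplicity. If one agent makes the observer stable, one relabelling also suffices for detection.

One case is not completely classified. For even $n$, a graph with twins and $2\mu\le n-1$, two copies need either one or two monitored agents when every agent may misbehave. Theorem 3 and Proposition 1 decide two classes of such graphs, and a full description remains open.

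## Appendix A: Proof of Lemma 6

We use induction on $k$. For $k=0$, the generator of $\mathcal C$ is not of the form $v\tau$, so the one-block partition is good.

Let $k\ge1$. Call $\tau$ *tight* if $\dim\mathcal F_\tau=k$. Its *support* is the set of agents at which some vector of $\mathcal F_\tau$ is nonzero. There are at most two tight directions if $k\ge2$, and at most three if $k=1$. A nonzero vector of any $\mathcal F_\tau$ has at least three nonzero entries, since it sums to zero and is not a multiple of any $u_{ij}$.

We use the following reduction.

**(R)** If a removable set $S$ meets every tight support, a good partition exists.

Indeed, the members that vanish on $S$ satisfy the hypotheses with $k-1$. Adding the block $S$ to a good partition for them gives a good partition for $\mathcal C$.

### Case One: All agents are thin

If no direction is tight, use Lemma 5 and (R).

If one or two directions are tight, take $i$ in the support of a tight $\tau$. Take $j$ with $\ell_j\ne0$ and $\tau_j\ne\tau$, choosing it in the second tight support if there is one. The functional $\ell_j$ vanishes on $\mathcal F_\tau\tau$ and $\ell_i$ does not. So $\{i,j\}$ is removable, and (R) applies.

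If three directions are tight, then $k=1$, and $\mathcal C$ is spanned by three families $v\tau$ with disjoint supports. Let $S$ contain one agent from each support. The members with zero sum on $S$ form a line, whose generator has three pairwise independent vectors in $S$. Thus $\{S,R\setminus S\}$ is good.

### Case Two: Some agent is full, and some tight support has only thin agents

Let $j$ be full, and let $T$ be such a support, with direction $\tau$. All members of $\mathcal C$ are parallel to $\tau$ on $T$, and $j\notin T$.

The map $\zeta\mapsto([\tau,\zeta_i])_i$ has kernel $\mathcal F_\tau\tau$, so its image has dimension $k+1$. Choose a set $J^+\ni j$ of $k+1$ agents whose coordinates are independent on this image. It is disjoint from $T$. For $l\in J^+$, choose $\zeta^l\in\mathcal C$ whose image restricts to $e_l$ on $J^+$.

The families $\zeta^l$ with $l\ne j$, together with $\mathcal F_\tau\tau$, span all members with $[\tau,\zeta_j]=0$. Since $j$ is full and $j\notin T$, some $l\ne j$ has
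$$\zeta^l_j=\gamma\tau,\qquad\gamma\ne0.$$
Put $J=J^+\setminus\{l\}$.

Choose a set $I\subseteq T$ of $k$ agents whose coordinates are independent on $\mathcal F_\tau$, and fix $i\in I$. The vector of $\mathcal F_\tau$ that restricts to $e_i$ on $I$ sums to zero, so it is nonzero at some $i'\in T\setminus I$. The coordinates in $I'=(I\setminus\{i\})\cup\{i'\}$ are then independent as well.

Form a partition by matching $I$ with $J$, with $i$ matched to $j$, and putting all other agents in the last block. Form a second partition by exchanging $i$ and $i'$.

For either partition, zero sums on the pairs force $[\tau,\zeta_a]=0$ for $a\in J$. They then determine the component in $\mathcal F_\tau\tau$ from the coefficient of $\zeta^l$. We therefore obtain two lines, with generators $\zeta,\zeta'\in\zeta^l+\mathcal F_\tau\tau$.

Both last blocks contain $l$, where the generators are not parallel to $\tau$. If neither partition is good, then $\zeta$ vanishes on $T\setminus I$ and $\zeta'$ vanishes on $T\setminus I'$. The generators agree outside $T$. By the pair conditions they also agree on $I\setminus\{i\}$, and $\zeta_i=\zeta'_{i'}=-\gamma\tau$. Hence
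$$\zeta'-\zeta=\gamma\,u_{ii'}\tau,$$
which contradicts the hypothesis on $\mathcal F_\tau$.

From now on, a full agent exists and every tight support contains one. If a full agent lies in all tight supports, (R) applies. An agent in two tight supports is full. We may therefore assume that there are two or three tight directions and that no agent lies in all their supports.

### Case Three: Exactly two directions are tight

Denote them by $\tau_1,\tau_2$, with spaces $\mathcal F_1,\mathcal F_2$ and disjoint supports $T_1,T_2$. Write
$$\mathcal C=\mathcal F_1\tau_1\oplus\mathcal F_2\tau_2\oplus\mathbb Rw,\qquad w=w^1\tau_1+w^2\tau_2 .$$
Take full agents $i_0\in T_1$ and $j_0\in T_2$. Then $w^2_{i_0}\ne0$ and $w^1_{j_0}\ne0$.

For $i\in T_1$ and $j\in T_2$, the members with $\zeta_i+\zeta_j=0$ form the space
$$\mathcal F_1'\tau_1\oplus\mathcal F_2'\tau_2\oplus\mathbb R\tilde w. \tag{6}$$
Here $\mathcal F_1'$ and $\mathcal F_2'$ are the subspaces that vanish on $\{i,j\}$, each of dimension $k-1$, and $\tilde w\in w+\mathcal F_1\tau_1+\mathcal F_2\tau_2$.

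*Suppose that $k=1$.* Then (6) is the line spanned by $\tilde w$. This family is not of the form $v\tau$, since there is no third tight direction.

If the partition into $\{i,j\}$ and its complement is not good, then $\tilde w$ is parallel to one direction $\tau'$ outside $\{i,j\}$. The vector $([\tau',\tilde w_a])_a$ is then a nonzero multiple of $u_{ij}$. It lies in $\mathcal F_1+\mathcal F_2+\mathbb Rw^1+\mathbb Rw^2$, which has dimension at most four. But the vectors $u_{ij}$, $i\in T_1$, $j\in T_2$, span a space of dimension $|T_1|+|T_2|-1\ge5$. So some pair gives a good partition.

*Suppose that $k\ge2$.* Choose $i\in T_1$ so that the coordinates $i$ and $i_0$ are independent on $\mathcal F_1$, and choose $j\in T_2\setminus\{j_0\}$. Let $\mathcal C'$ be the restriction of (6) to $R\setminus\{i,j\}$. It is a planar system, because all generators of (6) except $\tilde w$ vanish on $\{i,j\}$.

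A member that involves $\tilde w$ has a nonzero $\tau_2$-component at $i_0$ and a nonzero $\tau_1$-component at $j_0$. It follows that $\dim\mathcal C'=2k-1$, and that the spaces of $\mathcal C'$ for $\tau_1,\tau_2$ are exactly $\mathcal F_1',\mathcal F_2'$. The spaces for all other directions have total dimension at most $1\le k-1$.

Let $v\ne0$ lie in one of these other spaces. The corresponding member involves $\tilde w$, so $v$ is nonzero at $i_0$ and $j_0$. Also $v$ is orthogonal to $\mathcal F_1'$, which contains a vector that is nonzero at $i_0$ and zero at $j_0$. So $v$ is not a multiple of any $u_{ab}$.

The induction hypothesis therefore applies to $\mathcal C'$. Adding the block $\{i,j\}$ gives a good partition of $R$.

### Case Four: Three directions are tight

Here $k=1$, and $\mathcal C$ is spanned by $v^a\tau_a$, $a=1,2,3$, with supports $T_a$. A full agent lies in two supports, so each support meets another. Renumber so that $T_3$ meets both $T_1$ and $T_2$.

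Since $v^1\perp v^3$, the product $v^1_iv^3_i$ takes both signs. So there are $p,p'\in T_1\cap T_3$ at which the pairs $(v^1,v^3)$ are independent. Likewise, there are $q,q'\in T_2\cap T_3$ at which the pairs $(v^2,v^3)$ are independent. No agent lies in all three supports, so $v^2$ vanishes at $p,p'$ and $v^1$ vanishes at $q,q'$.

Write $v^a(S)=\sum_{i\in S}v^a_i$. Suppose that a set $S$ does not separate $p$ from $p'$ and has $v^a(S)\ne0$ for $a=1,2,3$. The members with zero sum on $S$ then form a line whose generator has three nonzero coefficients. Its vectors at $p$ and $p'$ are independent, so $\{S,R\setminus S\}$ is good. Assume, for a contradiction, that no such $S$ exists.

Call $\{p,p'\}$ and the singletons outside $\{p,p',q,q'\}$ *atoms*, and put $\phi(S)=(v^2(S),v^3(S))$. Let $X$ be a union of atoms with $v^1(X)\ne0$. By our assumption, the four points
$$\phi(X),\qquad\phi(X)+\phi(q),\qquad\phi(X)+\phi(q)+\phi(q'),\qquad\phi(X)+\phi(q')$$
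lie on the coordinate axes. They form a parallelogram with no side parallel to an axis. Its two diagonals therefore lie on different axes, and its centre is the origin. Hence
$$\phi(X)=c,\qquad c=-\tfrac12\big(\phi(q)+\phi(q')\big). \tag{7}$$

Since $|T_1|\ge3$, some singleton atom $X_0$ has $v^1(X_0)\ne0$. For any atom $X$ with $v^1(X)=0$, applying (7) to $X_0$ and to $X_0\cup X$ gives $\phi(X)=0$. Thus every atom has $\phi$ equal to $0$ or $c$.

For $X=\{p,p'\}$, independence gives $(v^1(X),v^3(X))\ne0$. By the preceding paragraph this forces $v^1(X)\neq0$. So $c=\phi(X)$, whose first coordinate is zero. It follows that $v^2$ vanishes outside $\{q,q'\}$, contradicting $|T_2|\ge3$. ∎

## Appendix B: Proof of Proposition 1

Put $B=P^\top AP$ and $S'=\pi(S)$, so that $L-L^\pi=A-B$. Within $\mathcal Z$, the kernel of $A$ is the space $\mathcal Z_S$ of vectors supported on $S$, and its range consists of the vectors constant on $S$. The same holds for $B$ and $S'$. If $|S\cap S'|\ge2$, the two kernels meet, and $\mathcal K_\pi\ne0$.

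Otherwise $\mathcal Z_S\cap\mathcal Z_{S'}=0$, and their sum has dimension $n-2$. The sum is therefore $\mathcal Z\cap f^\perp$, where $f$ spans the intersection of the two ranges. Hence $\mathcal K_\pi\ne0$ exactly when $Ax=Bx=f$ has a solution in $\mathcal Z$. This means $A^+f-B^+f\in\mathcal Z_S+\mathcal Z_{S'}$, that is,
$$f^\top A^+f=(Pf)^\top A^+(Pf). \tag{8}$$

If $S\cap S'=\emptyset$, then $f=\mathbf 1_S-\mathbf 1_{S'}$ and $Pf=-f$, so (8) holds.

If $|S\cap S'|=1$, exactly one agent $j$ lies outside $S\cup S'$, and $f=e_j-\mathbf 1/n$. Then (8) reads $A^+_{jj}=A^+_{ii}$, where $i=\pi^{-1}(j)\notin S$. Every pair $i,j\notin S$ arises from some such $\pi$, which proves the proposition. ∎
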